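# GLOBAL CONVERGENCE OF RANDOM SEARCH AND SIMULATED ANNEALING IN HILBERT SPACE: AN EXACT SPECTRAL CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an objective function on an infinite-dimensional separable Hilbert space, we study the search which adds to its current state an independent copy of a fixed nondegenerate centered Gaussian vector and accepts the result by the elitist or the Metropolis rule. Let $R_m$ be the sum of all but the $m$ largest covariance eigenvalues. We show that global convergence is decided by the series $\sum_m 1/(m^2R_m)$. If it diverges, then elitist search and Simulated Annealing with summable temperatures converge almost surely in value to the infimum. This holds for all convex objectives that are bounded below and have a Lipschitz gradient, and for a class of nonconvex perturbations of the squared norm. If the series converges, then no cooling schedule, even an adaptive one, works for any strongly convex quadratic: started away from the minimum, the process almost surely stays at a positive distance from it. For eigenvalues of order $k^{-a}$ the series diverges exactly when $a\ge2$. In that case the critical order of the temperature for the squared norm is $(\log t)^{-a}$, and logarithmic cooling sends the process to infinity.

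*Key words and phrases.* Global convergence, random search, Simulated Annealing, Gaussian measure, Lyapunov function.

*MSC subject classifications.* Primary: 60J05. Secondary: 60G15, 90C26, 93D30.

## 1. Introduction

Let $(H,|\cdot|)$ be an infinite-dimensional separable real Hilbert space and let $f\colon H\to\mathbb R$ be continuous with $\inf f=0$. Let $\xi$ be a centered Gaussian vector in $H$ whose covariance $C$ is injective and has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We consider the recursion

$$X_{t+1}=\begin{cases}X_t+\xi_t,&\text{if } f(X_t+\xi_t)\le f(X_t)+Z_t,\\ X_t,&\text{otherwise,}\end{cases}\tag{1.1}$$

where the $\xi_t$ are independent copies of $\xi$ and $Z_t\ge0$. For $Z_t=0$ this is the elitist random search of Matyas [18], that is, the (1+1) evolution strategy with a fixed mutation law. Exponential thresholds with means $\beta_t$ give Simulated Annealing (SA) with cooling schedule $\beta_t$. Deterministic thresholds give threshold accepting [9].

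Every open set is proposed with positive probability from every state. Under compactness much less is needed for convergence. Tarłowski [23] proves that SA on a compact metric space converges for every schedule $\beta_t\to0$, provided that the proposal has a continuity property and can improve every non-optimal state. Earlier results of this type are [1] for SA and [22] for elitist search. The method of [23] uses neither densities nor Gibbs measures, and its hypotheses on the proposal do not involve the dimension. This suggests asking what remains true in a function space, where level sets are usually not compact. Convergence theorems for general search spaces such as [21] do not answer the question. They need a uniform lower bound on the probability of proposing a nearly optimal point, and in $H$ there is no such bound even on a ball.

Other derivative-free methods have been analysed in Hilbert space. Pillai, Stuart and Thiéry [20] obtain a diffusion limit for a Metropolis chain with Ornstein–Uhlenbeck proposals at a constant temperature. Random gradient-free descent is studied in [19], and consensus-based particle methods in [13, 14]. The global convergence theory of the (1+1) evolution strategy in [10] and the convergence results for SA in [11] concern $\mathbb R^d$. To our knowledge, the convergence of (1.1) in $H$ has not been decided even for $f(x)=|x|^2$ and $Z_t=0$.

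We show that the answer depends on the covariance, and that the exact condition is

$$\sum_{m=1}^\infty\frac1{m^2R_m}=\infty,\qquad\text{where } R_m=\sum_{k>m}\lambda_k.\tag{1.2}$$

No regularity of the sequence $\lambda_k$ is assumed. Under (1.2), sufficiently fast cooling succeeds for smooth convex objectives and for a class of nonconvex ones. When (1.2) fails, no choice of thresholds minimizes $|x|^2$. Informally, each accepted step leaves a small error in the remote coordinates, where selection is too weak to correct it. The series compares the accumulation of these errors with the decrease of $f$. The same effect changes the role of the temperature. In Hajek's theorem [12] cooling has to be slow enough, whereas here it has to be fast enough.

Section 2 introduces the notation and two elementary observations. Section 3 states the main result, Theorem 1, and draws conclusions. Section 4 applies it to find the critical order of the cooling schedule. Section 5 studies a Gaussian measure conditioned on a ball, and Section 6 constructs two families of Lyapunov functions, one for each half of Theorem 1. The proof is completed in Section 7. The Appendix proves the observations of Section 2.

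## 2. Some Observations on Threshold Search

We denote:

1. by $\varphi_k$ an orthonormal basis with $C\varphi_k=\lambda_k\varphi_k$, and by $x_k=\langle x,\varphi_k\rangle$ the coordinates of $x\in H$;
2. by $\mu_{x,u}$ the law of $x+\xi$ conditioned on $f(x+\xi)\le u$, whenever this event has positive probability;
3. by $\|\cdot\|_p$ the $L^p$ norm of a random variable;
4. by $K$ positive constants which may change from line to line, and by $\asymp$ equality up to such constants.

A *threshold search* is a process (1.1) together with a filtration $(\mathcal F_t)$ such that $X_0$ is $\mathcal F_0$-measurable, $Z_t\in[0,\infty)$ is $\mathcal F_t$-measurable, and $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. In SA, $Z_t$ is $\beta_t$ times a fresh standard exponential variable, so an increase $\Delta$ of $f$ is accepted with probability $e^{-\Delta/\beta_t}$. The definition allows $\beta_t$ to depend on the whole past.

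Let $t_1<t_2<\dots$ be the times of acceptance, with $t_n=\infty$ if there are fewer than $n$ of them. Put $\hat X_0=X_0$ and, when $t_n<\infty$,

$$\hat X_n=X_{t_n+1},\qquad u_n=f(\hat X_{n-1})+Z_{t_n},\qquad o_n=u_n-f(\hat X_n)\ge0 .$$

Sums over $n$ are restricted to $t_n<\infty$. Let $\mathcal G_n$ be generated by $\hat X_0,\dots,\hat X_{n-1}$ and by $(t_i,u_i)$, $i\le n$.

**Observation 1.** *On $\{t_n<\infty\}$ the conditional law of $\hat X_n$ given $\mathcal G_n$ is $\mu_{\hat X_{n-1},u_n}$.*

**Observation 2.** *Let $\mathcal S=\{\sum_nZ_{t_n}<\infty\}$. Almost surely on $\mathcal S$:*

1. *$f(X_t)$ converges, $\sup_nu_n<\infty$ and $\sum_no_n<\infty$;*
2. *if $(X_t)$ has a norm convergent subsequence, then $f(X_t)\to0$.*

Statement (2) would settle the problem if the level sets were compact. The rest of the paper deals with the lack of compactness.

## 3. Main result and conclusions

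For $j\in\mathbb Z$ let $P_j$ be the orthogonal projection onto the span of those $\varphi_k$ with $2^{-j-1}<\lambda_k\le2^{-j}$. Recall that $\inf f=0$. We consider two classes of objectives:

- **(F1)** $f$ is convex and has a Lipschitz gradient.
- **(F2)** $f(x)=\frac12|x|^2+\Phi(x)$, where $\Phi$ is $C^1$ and bounded below, and $\sum_j\sup_{|x|\le r}|P_j\nabla\Phi(x)|^2<\infty$ for every $r>0$.

Condition (F2) imposes no convexity. Its last requirement holds if, for some $s>0$, the map $C^{-s}\nabla\Phi$ is bounded on bounded sets.

**Theorem 1.** *Let $X_t$ be a threshold search.*

**(a)** *Assume (1.2), and let $f$ satisfy (F1) or (F2). Then $f(X_t)\to0$ almost surely on $\mathcal S$.*

**(b)** *Assume that (1.2) fails. Let $f(x)=\langle x-x^\star,A(x-x^\star)\rangle$, where $A$ is bounded, self-adjoint, positive and boundedly invertible. Then, whatever the thresholds,*
$$\inf_t f(X_t)>0\quad\text{almost surely on }\{X_0\ne x^\star\}.$$

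The two parts combine into an equivalence.

**Theorem 2.** *The following conditions are equivalent:*

1. *Condition (1.2) holds.*
2. *For every $f$ satisfying (F1) or (F2), every $X_0$ and every deterministic schedule $\beta_t\ge0$ with $\sum_t\beta_t<\infty$, SA satisfies $f(X_t)\to0$ almost surely. This includes elitist search.*
3. *For $f(x)=|x|^2$, some threshold search started at some point $x\ne0$ converges to $0$ in probability.*

*Proof.* If $\sum\beta_t<\infty$, then $E\sum Z_t<\infty$ and $P(\mathcal S)=1$. Thus (1) implies (2) by Theorem 1(a). Clearly (2) implies (3), and (3) implies (1) by Theorem 1(b). □

**Example 1.** If $\lambda_k\asymp k^{-a}$, $a>1$, then (1.2) holds iff $a\ge2$. If $\lambda_k\asymp k^{-2}\log^b(k+1)$, then it holds iff $b\le1$. Fractional Brownian motion with Hurst index $\mathsf H$ has $\lambda_k\asymp k^{-1-2\mathsf H}$ in $L^2(0,1)$, see [4]. Hence elitist search with such mutations minimizes the $L^2$ distance to a target function iff $\mathsf H\ge1/2$.

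**Example 2.** Let $H=H^1_0(0,1)$ and $C=(-d^2/ds^2)^{-a/2}$. Up to an additive constant, let $f(x)=\int_0^1(\frac12x'(s)^2+V(x(s)))\,ds$, where $V\in C^1(\mathbb R)$ is bounded below. Here $\varphi_k(s)=\sqrt2\sin(k\pi s)/(k\pi)$, so $|\partial_k\Phi|\le K/k$ on bounded sets and (F2) holds. For $a\ge2$ elitist search therefore converges to the minimal energy for every such multi-well potential.

**Warning 1.** *The failure cannot be seen in any fixed coordinate.* For $f(x)=|x|^2$, elitist search converges to $0$ weakly, almost surely, for every $C$. Indeed, suppose that $|\langle X_t,\varphi_k\rangle|\ge\varepsilon$ infinitely often. At those times a proposal close to $X_t-\langle X_t,\varphi_k\rangle\varphi_k$ has conditional probability bounded away from zero, and it lowers $f$ by at least $\varepsilon^2/2$. This would happen infinitely often, which is impossible.

**Remark 1.** The law of $\xi_t$ is fixed throughout. We make no claim about methods which adapt the step size or the covariance.

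## 4. Simulated Annealing

For polynomially decaying eigenvalues, much slower schedules than summable ones succeed, but not every schedule $\beta_t\to0$ does. This section determines the critical order. We do not determine a critical constant. We use one more condition:

- **(F3)** $\nabla f$ is Lipschitz, and for some $m\ge0$, $\alpha>0$ and all $x$, the function $z\mapsto f(x+z)-\frac\alpha2|z|^2$ is convex on the closed span of $\{\varphi_k\colon k>m\}$.

It holds for $|x|^2$, and in Example 2 when $V''$ exists and is bounded.

**Theorem 3.** *Let $\lambda_k\asymp k^{-a}$, $a>1$, and let $X_t$ be SA with a deterministic schedule $\beta_t$.*

**(a)** *Let $a\ge2$, and let $f$ satisfy (F3) and one of (F1), (F2). There is $c=c(f,C)>0$ such that, if $\beta_t\le c(\log t)^{-a}$ for all large $t$, then $f(X_t)\to0$ almost surely.*

**(b)** *Let $f(x)=|x|^2$. There is $c'=c'(C)$ such that, if $\beta_t\ge c'(\log t)^{-a}$ for all large $t$, then $f(X_t)\to\infty$ almost surely. This applies to every schedule $\beta_t\asymp1/\log t$.*

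The proof uses the standard facts (G1)–(G5) listed in Section 5.

*Proof of (a).* By Theorem 1(a) it is enough to show that $P(\mathcal S)=1$. Fix a large $t$ and write $\xi_t=\xi'+\xi''$, where $\xi'$ consists of the first $m$ coordinates. Condition on $X_t$ and $\xi'$, and put
$$q(z)=f(X_t+\xi'+z),\qquad F(v)=P(q(\xi'')\le v).$$
The function $F$ is continuous, since $q$ is strictly convex, and it is log-concave by (G1). Let $n=2\log t$ and choose $v_0$ with $F(v_0)=e^{-n}$. All constants below depend only on $f$ and $C$.

Let $\bar z=E(\xi''\mid q(\xi'')\le v_0)$. Jensen's inequality gives $\langle\bar z,z\rangle\le n+\frac12\langle z,Cz\rangle$ for all $z$, so $|C^{-1/2}\bar z|^2\le2n$. Take $r^2=c_1n^{1-a}$ with $c_1$ small. By (G2) and (G5),
$$P\big(|\xi''-\bar z|\le r\mid q(\xi'')\le v_0\big)\le e^nP(|\xi''|\le r)\le\tfrac12 .$$
Strong convexity then yields $q(\bar z)\le v_0-\alpha r^2/4$. Put $d=\alpha r^2/8$, let $L$ be the Lipschitz constant of $\nabla f$, and let
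$$B=\{z\colon L|z|^2\le2d,\ \langle\nabla q(\bar z),z\rangle\le0\}.$$
We have $q\le v_0-d$ on $\bar z+B$. By (G3) and (G5),
$$F(v_0-d)\ge e^{-2n}P(\xi''\in B)^2\ge e^{-Kn}.$$
Since $\log F$ is concave and nonpositive, its slope on $[v_0-d/2,\infty)$ is at most $1/\theta$, where $\theta=d/(2Kn)\asymp(\log t)^{-a}$ and $\theta\le d/2$.

Let $U=f(X_t)+Z_t$, $o=(U-q(\xi''))^+$ and $\tilde F=\max(F,t^{-2})$. Let $\tilde Z_t$ equal $Z_t$ if the proposal is accepted and $0$ otherwise. From $E(o\mid Z_t)=\int_0^\infty F(U-s)\,ds$ we obtain
$$Eo\ge\frac\theta e\big(E\tilde F(U)-t^{-2}\big).$$
We have $\tilde F'\le\tilde F/\theta$. Integration by parts against the exponential law gives
$$E[Z_t\tilde F(U)]\le\beta_tE\tilde F(U)+\frac{\beta_t}\theta E[Z_t\tilde F(U)].$$
Choose $c$ so that $\beta_t\le\theta/(4e)$. Then $2E\tilde Z_t\le4\beta_tE\tilde F(U)\le Eo+t^{-2}$. Since $f(X_{t+1})-f(X_t)=\tilde Z_t-o$, averaging over $\xi'$ gives
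$$E\big(f(X_{t+1})+\tilde Z_t\mid X_t\big)\le f(X_t)+t^{-2}.$$
Summing these inequalities, conditionally on the state at a fixed large time, we get $\sum_t\tilde Z_t<\infty$ almost surely. □

*Proof of (b).* Fix a large $t$ and put
$$b=\frac{(\log t)^a}{c'},\qquad m=\lceil t^{1/(4a)}\rceil,\qquad S(x)=\sum_{k>m}x_k^2,\qquad S^*=\frac{R_m}{16(b+1)\lambda_m}.$$
Let $t/2\le s<t$, so that $1/\beta_s\le b$, and condition on $X_s=x$. Let $\Delta=S(x+\xi_s)-S(x)$, and let $\pi(\Delta)$ be the probability of acceptance given $\Delta$. The function $\pi(\Delta)e^{b\Delta}$ is nondecreasing. Hence, with $M(p)=Ee^{-p\Delta}$,
$$Ee^{S(x)-S(X_{s+1})}-1=E[\pi(\Delta)(e^{-\Delta}-1)]\le\pi(0)\big(M(b+1)-M(b)\big).$$
A Gaussian computation gives
$$-(\log M)'(p)=\sum_{k>m}\Big[\frac{\lambda_k}{1+2p\lambda_k}-\big(1-(1+2p\lambda_k)^{-2}\big)x_k^2\Big].$$
For large $t$ we have $2(b+1)\lambda_m\le1$. If $S(x)\le S^*$ and $0\le p\le b+1$, the last sum therefore lies in $[R_m/4,R_m]$. Since $bR_m\to0$, it follows that $M(b+1)-M(b)\le-R_m/8\le-t^{-1/4}$.

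By the symmetry of the first $m$ coordinates of $\xi$, we have $\pi(0)\ge\frac12P(|\xi|\le r)e^{-br^2}$ for every $r$. By (G5) there is $K_1$ such that $r^2=K_1(\log t)^{1-a}$ gives $\frac12P(|\xi|\le r)\ge t^{-1/8}$. With $c'=8K_1$ we get $\pi(0)\ge t^{-1/4}$.

If $S(x)>S^*$, then $Ee^{-S(X_{s+1})}\le e^{-S(x)}+Ee^{-S(x+\xi)}\le2e^{-S^*/2}$. Removing the conditioning, we obtain
$$Ee^{-S(X_{s+1})}\le(1-t^{-1/2})Ee^{-S(X_s)}+2e^{-S^*/2}.$$
Iteration gives $Ee^{-|X_t|^2}\le e^{-\sqrt t/3}+te^{-S^*/2}$. As $S^*\asymp t^{1/(4a)}(\log t)^{-a}$, this is summable in $t$. Hence $|X_t|\to\infty$ almost surely. □

## 5. Gaussian Measures, Conditioning and Effective Temperature

We recall some facts about a centered Gaussian vector $\xi$ with covariance $C$. For (G1)–(G4) see [3], and for (G5) see [16].

- **(G1)** If $q$ is convex and continuous, then $v\mapsto P(q(\xi)\le v)$ is log-concave.
- **(G2)** (Anderson) $P(|\xi-z|\le r)\le P(|\xi|\le r)$.
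- **(G3)** $P(\xi\in B)^2\le\exp(|C^{-1/2}z|^2)\,P(\xi\in z+B)$ for Borel $B$ and $z\in C^{1/2}H$. This is the Cameron–Martin formula combined with the Cauchy–Schwarz inequality.
- **(G4)** Polynomials $Q$ of degree at most two in Gaussian variables, and their $L^2$ limits, satisfy $\|Q\|_8\le7\|Q\|_2$.
- **(G5)** If $\lambda_k\asymp k^{-a}$, then $-\log P(|\xi|\le r)\asymp r^{-2/(a-1)}$ as $r\to0$.

We also need two one-dimensional facts.

- **(L)** A log-concave density $p$ on $\mathbb R$ with variance $\sigma^2$ satisfies $1/(\sqrt{12}\,\sigma)\le\sup p\le1/\sigma$, see [2]. Each of its modes is within $\sqrt3\,\sigma$ of its mean, see [15].
- **(DS)** (Dubins–Savage [8]) If $M_n$ is a square integrable martingale with $M_0=0$ whose increments have conditional variances $v_i$, then for $s,s'>0$,
$$P\Big(\exists n\colon M_n\ge s+s'\sum_{i\le n}v_i\Big)\le\frac1{1+ss'}.$$

In the rest of this section $f(x)=|x|^2$ and the constants $K$ are absolute. Fix $x\in H$ and $u>0$. The function $F(v)=P(|x+\xi|^2\le v)$ is positive, strictly increasing and log-concave on $(0,\infty)$. Define the *effective temperature* $\theta=\theta(x,u)\in(0,\infty)$ by letting $1/(2\theta)$ be the right derivative of $\log F$ at $u$. For $\tau>0$ put
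$$\rho_k(\tau)=\frac{\tau}{\tau+\lambda_k},\qquad \bar z_k(\tau)=\rho_k(\tau)^2x_k^2+\lambda_k\rho_k(\tau).$$
The next lemma compares conditioning with exponential tilting. This idea is the classical equivalence of ensembles, see for instance [7]. We need a version which is uniform in $x$, $u$ and $C$.

**Lemma 1.** *Let $y$ have law $\mu_{x,u}$ and let $\varepsilon_k=y_k^2-\bar z_k(\theta)$. Then, for every bounded real sequence $c_k$,*
$$\big\|u-|y|^2\big\|_8\le K\theta,\qquad\Big\|\sum_kc_k\varepsilon_k\Big\|_8^2\le K\sum_kc_k^2\lambda_k\rho_k(\theta)\bar z_k(\theta).\tag{5.1}$$

*Proof.* By concavity, $F(v)\le F(u)e^{(v-u)/(2\theta)}$ for all $v$. Thus $P(u-|y|^2\ge s)\le e^{-s/(2\theta)}$, which gives the first bound.

Let $\nu$ be the law of $x+\xi$ tilted by $e^{-|y|^2/(2\theta)}$. Under $\nu$ the coordinates are independent Gaussian variables with means $\rho_kx_k$ and variances $\lambda_k\rho_k$. Hence the $\varepsilon_k$ are independent and centered under $\nu$, with variances $s_k^2\le4\lambda_k\rho_k\bar z_k$.

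For a set $S$ of indices, let $p_S$ be the density under $\nu$ of $\sum_{k\notin S}y_k^2$ plus an independent exponential variable with mean $2\theta$. It is proportional to
$$e^{-v/(2\theta)}P\Big(\sum_{k\notin S}(x_k+\xi_k)^2\le v\Big),$$
where $\xi_k$ here denotes a coordinate of $\xi$. So $p_S$ is log-concave. The density $p_\varnothing$ has a mode at $u$ and variance $\sigma^2=\sum_ks_k^2+4\theta^2$. Moreover, the $S$-marginal of $\mu_{x,u}$ has density
$$p_S\Big(u-\sum_{k\in S}y_k^2\Big)\Big/p_\varnothing(u)$$
with respect to the $S$-marginal of $\nu$. If $\sum_{k\in S}s_k^2\le\sigma^2/2$, then by (L) this density is at most $\sqrt{24}$. For such $S$, (G4) gives, under $\mu_{x,u}$,
$$\Big\|\sum_{k\in S}c_k\varepsilon_k\Big\|_8^2\le K\sum_{k\in S}c_k^2s_k^2.\tag{5.2}$$

Let $i$ be the first index with $\sum_{k\le i}s_k^2>\frac12\sum_ks_k^2$. Then (5.2) applies to $\{k<i\}$ and to $\{k>i\}$. It also applies to $\{i\}$, unless $s_i^2>\sigma^2/2$. In the latter case we use (L) to get $|u-\sum_k\bar z_k-2\theta|\le\sqrt3\,\sigma$. Together with the first bound in (5.1), this gives $\|\sum_k\varepsilon_k\|_8\le K\sigma$. Subtracting the sums over $k<i$ and $k>i$, we get $\|\varepsilon_i\|_8\le K\sigma\le Ks_i$. Thus (5.2) holds for all three sets, and the lemma follows. □

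## 6. Two Families of Lyapunov Functions

### 6.1. Envelopes in the Cameron–Martin norm

Let $g$ be convex with $\inf g=0$ and with an $L$-Lipschitz gradient. For $\kappa>0$ define
$$W(x)=W_\kappa(x)=\min_{v\in H}\Big\{g(x-C^{1/2}v)+\frac\kappa2|v|^2\Big\}.$$
This is a Moreau envelope [17]. Such envelopes serve as Lyapunov functions for stochastic subgradient methods in [6].

The function $W$ is convex and $0\le W\le g$. Since $C^{1/2}H$ is dense, $W_\kappa(x)\to0$ as $\kappa\to0$. If $v$ is the minimizer and $p=x-C^{1/2}v$, then $\kappa v=C^{1/2}\nabla g(p)$. Varying $x$ with $v$ fixed gives
$$W(x+z)\le W(x)+\langle\nabla g(p),z\rangle+\tfrac L2|z|^2.$$
By convexity, $\nabla W(x)=\nabla g(p)$ and $\nabla W$ is $L$-Lipschitz. Varying $x_k$ with $p$ fixed shows in the same way that $\partial_k^2W\le\kappa/\lambda_k$ almost everywhere on each line parallel to $\varphi_k$. Therefore
$$C\nabla W=\kappa(x-p),\qquad\langle\nabla W,C\nabla W\rangle\le2\kappa g,\qquad\sum_k\lambda_k\partial_k^2W\le T_\kappa:=\sum_k\min(\kappa,L\lambda_k).\tag{6.1}$$

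**Lemma 2.** *Let $f$ satisfy (F1) or (F2), and let $\ell>0$. There is a function $g$ as above such that $g$ and $\nabla f$ are bounded on $\{f\le\ell\}$ and, for all $\kappa>0$,*
$$\langle\nabla f,C\nabla W_\kappa\rangle\ge\kappa(g-W_\kappa)\ge0\quad\text{on }\{f\le\ell\}.\tag{6.2}$$
*Under (F1) we may take $g=f$. Under (F2) we may choose $g$ so that every sequence along which $g\to0$ has a convergent subsequence.*

*Proof.* Under (F1) we have $|\nabla f|^2\le2Lf$ and $\langle\nabla f(x),x-p\rangle\ge f(x)-f(p)\ge f(x)-W(x)$.

Under (F2) the set $\{f\le\ell\}$ is bounded. Let $b_j$ be the supremum of $|P_j\nabla\Phi|$ on it, and put
$$[x]_j=2^{-j/2}|C^{-1/2}P_jx|,\qquad d_j=([x]_j-2b_j)^+,\qquad g(x)=\frac12\sum_jd_j^2 .$$
We have $|P_jx|\le[x]_j\le\sqrt2|P_jx|$. Thus $g$ is half the squared distance, in an equivalent Hilbert norm, to the compact convex set $\{x\colon[x]_j\le2b_j\text{ for all }j\}$. This gives all the claims except (6.2).

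The minimization defining $W$ splits over $j$, and each part is radial in the norm $[\cdot]_j$. Its solution is $P_j(x-p)=s_jP_jx$, where $s_j\ge0$ and $s_j[x]_j=d_j/(1+\kappa2^j)$. Also $g-W=\frac12\sum_js_j[x]_jd_j$. If $d_j>0$ and $f(x)\le\ell$, then
$$\langle\nabla f(x),P_jx\rangle\ge\tfrac12[x]_j^2-b_j[x]_j=\tfrac12[x]_jd_j.$$
Multiplying by $s_j$ and summing proves (6.2). □

**Lemma 3.** *Let $g$ be as in Lemma 2, and let $G=\sup_{\{f\le\ell\}}g$. Let $u<\ell$, let $y$ have law $\mu_{x,u}$, and put $D=W(y)-W(x)$. Then, for every $s>0$,*
$$ED^+\le T_\kappa+\sqrt{2\kappa G},\qquad E\big[(g-W)(y)\,\mathbf 1_{\{u-f(y)<s\}}\big]\le\frac s\kappa\big(T_\kappa+ED^-\big).$$

*Proof.* For the moment let $y=x+\xi$ be unconditioned. By convexity $D\le\langle\nabla W(y),\xi\rangle$. We use test functions $\phi=w(f)D^+$ and $\phi=w(f)$, where $w$ is continuous, piecewise linear and nonincreasing, takes values in $[0,1]$, and vanishes on $[\ell,\infty)$. Gaussian integration by parts in each coordinate and (6.1) give
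$$E[\phi D]\le E[\phi\langle\nabla W(y),\xi\rangle]\le T_\kappa E\phi+E\langle\nabla\phi,C\nabla W\rangle.\tag{6.3}$$
All terms are integrable because $W$, $\nabla W$ and $\nabla f$ are bounded on $\{f\le\ell\}$; note that $|\nabla W|^2\le2LW$. On any fixed level set of $f$ we have $\nabla f(y)=0$ almost surely, so the values given to $w'$ at its corners do not matter.

First let $\phi=w(f)D^+$. By (6.2) the term containing $w'$ is nonpositive. Letting $w$ decrease to $\mathbf 1_{(-\infty,u]}$, we obtain $E(D^+)^2\le T_\kappa ED^++2\kappa G$ under $\mu_{x,u}$. This implies the first inequality.

Next let $\phi=w(f)$ with $w(v)=\min(1,(u-v)^+/s)$. Then (6.3) and (6.2), divided by $P(f(x+\xi)\le u)$, give the second inequality. □

### 6.2. The dispersed part of the squared norm

In this subsection $f(x)=|x|^2$ and the constants $K$ are absolute. Fix $h>0$. We construct a function similar to $\sum_k\min(x_k^2,h)$ which almost never decreases by much in an accepted step. Single coordinates fluctuate too much for this purpose, so we group them, using all scales of grouping at once. The grouping is in the spirit of dyadic formulas for Sobolev norms, see [5].

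Put $p_k=\lambda_k/(\lambda_k+h)$. The *blocks of level* $l\ge0$ are the nonempty sets
$$\{k\colon\ i\le-24\cdot2^l\log p_k<i+1\},\qquad i=0,1,\dots$$
They are finite and form a partition $\mathcal I_l$ of the indices, and $\mathcal I_{l+1}$ refines $\mathcal I_l$. Let $n_I$ be the cardinality of a block $I$. We abbreviate
$${\sum}'=\sum_{l\ge0}3^{-l}\sum_{I\in\mathcal I_l}.$$
Define
$$e_k(\tau)=\frac{\tau(\tau+\lambda_k)}{2\tau+\lambda_k},\qquad e_I=\sum_{k\in I}e_k,\qquad\psi_I(V)=\frac1h\int_0^h\min(V,e_I(\tau))\,d\tau,\quad V\in\mathbb R.$$
For a summable sequence $z\ge0$ put $z_I=\sum_{k\in I}z_k$ and $\Psi(z)=\sum'\psi_I(z_I)$. For $x\in H$ put $\Psi_h(x)=\Psi((x_k^2)_k)$. Then $\Psi$ is nondecreasing in each variable, and
$$0\le\Psi_h(x)\le\tfrac32|x|^2.\tag{6.4}$$

We have $\frac12\le e_k'\le1$. Also $\psi_I'(V)=1-\tau_I(V)/h$, where $\tau_I$ is the inverse of $e_I$, truncated to take values in $[0,h]$. Hence $\psi_I$ is concave, $\psi_I'$ is $2/(hn_I)$-Lipschitz, $-\psi_I''\ge1/(hn_I)$ on $(0,e_I(h))$, and $\psi_I$ is constant on $[hn_I,\infty)$.

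**Proposition 1.** *Let $u\ge|x|^2$ and $u>0$. Let $y$ have law $\mu_{x,u}$, and put $\theta=\theta(x,u)$ and $\vartheta=\min(\theta,h)$. There is a random variable $\zeta\ge0$ with $E\zeta^2\le K\vartheta^2$ such that*
$$\Psi_h(y)\ge\Psi_h(x)+\frac1{512}\mathbf 1_{\{\theta\ge h,\ \Psi_h(x)\le1/8\}}\sum_{k>1/h}\min(\lambda_k,h)-\zeta .$$

*Proof.* **Step 1: reduction to the temperature $\vartheta$.** Put
$$z_k=x_k^2,\qquad\bar z_k=\bar z_k(\vartheta),\qquad r_k=1-\rho_k(\vartheta)^2,\qquad Y_k=\frac{\bar z_k(\vartheta)}{\bar z_k(\theta)}\,y_k^2,\qquad\varepsilon_k=Y_k-\bar z_k.$$
Then $Y_k\le y_k^2$, so $\Psi_h(y)\ge\Psi(Y)$. Furthermore,
$$\frac{\bar z_k(\vartheta)}{\bar z_k(\theta)}\lambda_k\rho_k(\theta)=\lambda_k\rho_k(\vartheta)\frac{\rho_k(\vartheta)z_k+\lambda_k}{\rho_k(\theta)z_k+\lambda_k}\le\lambda_k\rho_k(\vartheta)\le\vartheta r_k .$$
Lemma 1 therefore gives, for bounded $c_k$,
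$$\Big\|\sum_kc_k\varepsilon_k\Big\|_8^2\le K\vartheta\sum_kc_k^2r_k\bar z_k.\tag{6.5}$$
Put $\delta_k=e_k(\vartheta)-z_k$ and $\bar\delta_k=e_k(\vartheta)-\bar z_k$. Since $r_ke_k(\vartheta)=\lambda_k\rho_k(\vartheta)$, we have $\bar\delta_k=(1-r_k)\delta_k$. We write $\delta_I,\bar\delta_I,\bar z_I,\varepsilon_I$ for the sums over $I$. In contrast, $r_I=\max_{k\in I}r_k$.

Regarding $r_k$ and $p_k$ as increasing functions of $\lambda=\lambda_k$, we find
$$\frac{d\log r}{d\log\lambda}=\frac{2\vartheta^2}{(\lambda+\vartheta)(\lambda+2\vartheta)}\le\frac h{\lambda+h}=\frac{d\log p}{d\log\lambda}.$$
So on a block of level $l$ the numbers $r_k$ differ by a factor of at most $\exp(2^{-l}/24)$. Also $r_k\le2(h/\vartheta)p_k$, whence $\sum_{I\in\mathcal I_l}r_I\le K2^lh/\vartheta$ and
$${\sum}'r_I\le Kh/\vartheta.\tag{6.6}$$

**Step 2: decomposition.** Let $\chi=1-\vartheta/h$. This is the value of $\psi_I'(e_I(\vartheta))$ for every $I$. Define
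$$B_I(\delta)=\psi_I(e_I(\vartheta))-\chi\delta-\psi_I(e_I(\vartheta)-\delta).$$
The function $B_I$ is convex and 1-Lipschitz, and
$$0\le B_I(\delta)\le\frac{\delta^2}{hn_I}\quad(\delta\in\mathbb R),\qquad B_I(\delta)\ge\frac{\delta^2}{2hn_I}\quad(0\le\delta\le e_I(\vartheta)).\tag{6.7}$$
Put $\Pi=\sum'r_IB_I(\delta_I)$. It is finite because $r_k$ and $z_k$ are summable. Let
$$\eta_I=B_I'(\bar\delta_I)=\psi_I'(\bar z_I)-\chi,\qquad Q_I=\psi_I(\bar z_I)+\psi_I'(\bar z_I)\varepsilon_I-\psi_I(\bar z_I+\varepsilon_I)\ge0.$$
Then, with absolutely convergent sums,
$$\Psi(Y)-\Psi(z)={\sum}'\big[B_I(\delta_I)-B_I(\bar\delta_I)\big]+\frac32\chi\sum_k(Y_k-z_k)+{\sum}'\eta_I\varepsilon_I-{\sum}'Q_I.\tag{6.8}$$

**Step 3: the deterministic term.** We claim that
$${\sum}'\big[B_I(\delta_I)-B_I(\bar\delta_I)\big]\ge\frac\Pi4,\qquad{\sum}'r_IB_I(\bar\delta_I)\le\frac54\Pi.\tag{6.9}$$
Fix $I\in\mathcal I_l$. Telescoping $r_I-r_k$ along the nested blocks which contain $k$, we get
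$$\sum_{k\in I}r_k\delta_k=r_I\delta_I-\sum_{j>l}\ \sum_{I'\in\mathcal I_j,\,I'\subset I}\gamma_{j,I'}\,\delta_{I'},\qquad0\le\gamma_{j,I'}\le\frac{2^{-j}r_I}{12}.$$
Put
$$D_j=\sum_{I'\in\mathcal I_j,\,I'\subset I}(\delta_{I'})^+,\qquad\Lambda=\frac{r_I}{12}\sum_{j>l}2^{-j}D_j.$$
The negative parts of the $\delta_{I'}$ at level $j$ add up to $D_j-\delta_I$. Hence
$$r_I\delta_I-\Lambda\le\sum_{k\in I}r_k\delta_k\le\Big(1-\frac{2^{-l}}{12}\Big)r_I\delta_I+\Lambda .$$
Consequently $\bar\delta_I=(1-\tilde r)\delta_I+\tilde\Lambda$ for some $\tilde r\in[r_I/2,r_I]$ and $|\tilde\Lambda|\le\Lambda$. By convexity and (6.7),
$$B_I(\bar\delta_I)\le(1-\tilde r)B_I(\delta_I)+\tilde rB_I(\tilde\Lambda/\tilde r)\le\Big(1-\frac{r_I}2\Big)B_I(\delta_I)+\frac{2\Lambda^2}{r_Ihn_I}.\tag{6.10}$$
The Cauchy–Schwarz inequality and (6.7) give
$$\Lambda^2\le\frac{r_I^2}{48}\sum_{j>l}3^{-j}D_j^2,\qquad D_j^2\le2hn_I\sum_{I'\in\mathcal I_j,\,I'\subset I}B_{I'}(\delta_{I'}).$$
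Since $r_I\le2r_{I'}$ for $I'\subset I$, the last term of (6.10) is at most
$$\frac16\sum_{j>l}3^{-j}\sum_{I'\in\mathcal I_j,\,I'\subset I}r_{I'}B_{I'}(\delta_{I'}).$$
These terms add up to at most $\Pi/6$ on each level, and to at most $\Pi/4$ in $\sum'$. As $r_I\le1$, both parts of (6.9) follow.

**Step 4: the random terms.** We first check that
$$\eta_I^2\max(hn_I,\bar z_I)\le8B_I(\bar\delta_I),\qquad Q_I\le\frac{2\varepsilon_I^2}{\max(hn_I,\bar z_I)}.\tag{6.11}$$
Since $B_I\ge0$ and $\psi_I'$ is $2/(hn_I)$-Lipschitz, we always have $B_I(\bar\delta_I)\ge hn_I\eta_I^2/4$ and $Q_I\le\varepsilon_I^2/(hn_I)$. This settles the case $\bar z_I\le2hn_I$.

If $\bar z_I>2hn_I$, then $\psi_I$ is constant on $[\bar z_I/2,\infty)$. Thus $\eta_I=-\chi$ and $B_I(\bar\delta_I)\ge\chi\bar z_I/2$. Moreover $Q_I=0$ unless $|\varepsilon_I|\ge\bar z_I/2$, and always $Q_I\le\sup\psi_I\le\bar z_I/4$. This proves (6.11).

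Apply (6.5) on each level and use (6.11) and (6.9). We get
$$\Big\|{\sum}'\eta_I\varepsilon_I\Big\|_4\le K\Big(\vartheta{\sum}'r_I\eta_I^2\bar z_I\Big)^{1/2}\le K\sqrt{\vartheta\Pi}.$$
Next, $\min(1,\bar z_I/(hn_I))\le\tau_I(\bar z_I)/h=\vartheta/h-\eta_I$. Hence (6.5) and (6.11) give $\|Q_I\|_4\le K\vartheta r_I(\vartheta/h+|\eta_I|)$. We also have $\sum'r_I\eta_I^2\le10\Pi/h$. By (6.6) and the Cauchy–Schwarz inequality,
$$\Big\|{\sum}'Q_I\Big\|_4\le K\big(\vartheta+\sqrt{\vartheta\Pi}\big).$$
Finally, if $\theta\ge h$, then $\chi=0$. If $\theta<h$, then $\sum_k(Y_k-z_k)\ge-(u-|y|^2)$, and $\|u-|y|^2\|_4\le K\vartheta$ by Lemma 1.

Inserting these bounds in (6.8), we find $\omega\ge0$ with $\|\omega\|_4\le K$ such that
$$\Psi_h(y)-\Psi_h(x)\ge\frac\Pi4-\omega\big(\vartheta+\sqrt{\vartheta\Pi}\big)\ge\frac\Pi8-\vartheta(\omega+2\omega^2).$$
We take $\zeta=\vartheta(\omega+2\omega^2)$.

**Step 5: the gain.** Suppose that $\theta\ge h$ and $\Psi_h(x)\le1/8$. A block $I\in\mathcal I_0$ with $z_I>hn_I/4$ has $\psi_I(z_I)\ge hn_I/8$. So these blocks contain at most $1/h$ indices in total. Every other block of level $0$ has $\delta_I\ge hn_I/4$, and hence $B_I(\delta_I)\ge hn_I/32$ by (6.7). Since $hr_k\ge\frac12\min(\lambda_k,h)$ and the $\lambda_k$ are nonincreasing, we conclude that $\Pi\ge\frac1{64}\sum_{k>1/h}\min(\lambda_k,h)$. □

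## 7. The Proof

*Proof of Theorem 1(a).* By conditioning we may assume that $X_0$ is deterministic. For $j\ge0$ put
$$m_j=\min\{m\ge1\colon R_m\le2^{-j}\},\qquad M_j=m_j+2^j.$$
By (1.2),
$$\sum_j\frac{2^{j+1}}{m_j}\ge\sum_j2^j\sum_{m\ge m_j}\frac1{m^2}\ge\sum_{m\colon R_m\le1}\frac1{2m^2R_m}=\infty.$$
It follows that
$$\sum_j2^j/M_j=\infty.\tag{7.1}$$

Fix $\ell,\delta>0$ and take $g$ from Lemma 2. Call $n$ *active* if $t_n<\infty$ and $u_1,\dots,u_n<\ell$. This event belongs to $\mathcal G_n$. We will show that the event
$$\mathcal E=\Big\{\text{all }n\text{ are active},\ \ \liminf_ng(\hat X_n)>2\delta,\ \ \sum_no_n<\infty\Big\}$$
has probability zero.

Fix $p\in\mathbb N$ and $\alpha>0$. For $j>p$ put
$$\kappa=\frac{2^{-j}}{M_j},\qquad N=2^{j-p},\qquad s=\frac\alpha{M_j},\qquad W=W_\kappa,\qquad D_n=W(\hat X_n)-W(\hat X_{n-1}).$$
Then $T_\kappa\le\kappa m_j+LR_{m_j}\le(1+L)2^{-j}$ and $\sqrt\kappa\le2^{-j}$. For all large $j$ we also have $W(X_0)\le2^{-p}$. Let $K=2+L+\sqrt{2G}$, and let the next two sums run over the active $n\le N$. By Observation 1 and Lemma 3,
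$$Q:=W(X_0)+\sum_nD_n^+\quad\text{satisfies}\quad EQ\le K2^{-p}.$$
Since $W\ge0$, the variable $Q$ bounds $W(\hat X_n)$ for every active $n\le N$, and it also bounds the sum of the corresponding $D_n^-$. The second inequality of Lemma 3 now shows that
$$Q':=\sum_n(g-W)(\hat X_n)\mathbf 1_{\{o_n<s\}}\quad\text{satisfies}\quad EQ'\le\alpha2^j(NT_\kappa+EQ)\le2\alpha KN.$$
Hence, for all large $j$, the event $\mathcal B_j=\{Q>\delta\}\cup\{Q'>\delta N/4\}$ has probability at most $\varepsilon:=K(2^{-p}+8\alpha)/\delta$.

Consider an outcome in $\mathcal E$. For every sufficiently large $j$ for which $\mathcal B_j$ does not occur, we have $(g-W)(\hat X_n)>\delta$ for $N/2<n\le N$. At most $N/4$ of these $n$ can have $o_n<s$. Therefore
$$\sum_{N/2<n\le N}o_n\ge\frac{Ns}4=\frac{\alpha2^{j-p-2}}{M_j}=:a_j .$$
The ranges of $n$ for different $j$ are disjoint, so $\sum_ja_j\mathbf 1_{\mathcal B_j^c}<\infty$ on $\mathcal E$. But $\sum_ja_j=\infty$ by (7.1). Thus $\sum_{j\le J}a_j\mathbf 1_{\mathcal B_j}\big/\sum_{j\le J}a_j\to1$ on $\mathcal E$, and Fatou's lemma gives $P(\mathcal E)\le\varepsilon$. Letting $p\to\infty$ and $\alpha\to0$, we get $P(\mathcal E)=0$.

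We apply this with all integers $\ell\ge1$ and rational $\delta>0$, and we work on $\mathcal S$. If only finitely many proposals are accepted, then $X_t$ is eventually constant and Observation 2(2) applies. Otherwise choose $\ell>\sup_nu_n$. By Observation 2(1) we then have $\liminf_ng(\hat X_n)=0$ almost surely. Under (F1), $g=f$ and $f(X_t)$ converges, so its limit is $0$. Under (F2), $(X_t)$ has a convergent subsequence and Observation 2(2) applies. □

*Proof of Theorem 1(b).* The substitution $x\mapsto A^{1/2}(x-x^\star)$ gives a threshold search for $|x|^2$ with covariance $A^{1/2}CA^{1/2}$. Its eigenvalues are those of $C^{1/2}AC^{1/2}$, and these are of order $\lambda_k$ by the min-max principle. So we may assume that $f(x)=|x|^2$.

Put $h_j=2^{-j}$, $q_j=R_{2^j}$ and $w_j=h_j/q_j$. Since $w_j\le4\sum_{2^j\le m<2^{j+1}}1/(m^2R_m)$, we have
$$\sum_jw_j<\infty.\tag{7.2}$$
The eigenvalues are summable and monotone, so $k\lambda_k\to0$. Hence, for all large $j$,
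$$\sum_{k>1/h_j}\min(\lambda_k,h_j)=q_j\le1.\tag{7.3}$$
Let $\theta_n=\theta(\hat X_{n-1},u_n)$, which is $\mathcal G_n$-measurable, and put
$$N_j(n)=\#\{i\le n\colon\theta_i\ge h_j\},\qquad\Theta_j(n)=\sum_{i\le n}\min(\theta_i,h_j).$$
Sorting the $\theta_i$ into dyadic intervals gives
$$\Theta_j(n)\le2\Theta_{j+1}(n)\le4\sum_{i>j}h_iN_i(n).\tag{7.4}$$

Let $\zeta_{j,n}$ be the least $\zeta\ge0$ for which the inequality of Proposition 1 holds with $h=h_j$, $x=\hat X_{n-1}$, $u=u_n$ and $y=\hat X_n$. Put $\zeta_{j,n}=0$ if $t_n=\infty$. By Observation 1, given $\mathcal G_n$, this variable has mean at most $K\min(\theta_n,h_j)$ and variance at most $Kh_j\min(\theta_n,h_j)$. Apply (DS) with $s=q_j/2048$ and $s'=1/h_j$. Outside an event of probability at most $2048w_j$,
$$\sum_{i\le n}\zeta_{j,i}\le K_0\Theta_j(n)+\frac{q_j}{2048}\quad\text{for all }n,\tag{7.5}$$
where $K_0$ is an absolute constant. By (7.2) and the Borel–Cantelli lemma, almost surely (7.5) holds for all large $j$.

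Fix such an outcome with $X_0\neq0$. If $t_1=\infty$, there is nothing to prove. Otherwise choose $J$ such that (7.3) and (7.5) hold for $j\ge J$ and
$$h_J\le\theta_1,\qquad4K_0\sum_{i>J}w_i\le\frac1{2048}.$$
Now fix any $n\ge1$ with $t_n<\infty$. The numbers $g_j=q_jN_j(n)$ tend to $0$ as $j\to\infty$, and $g_J\ge q_J$. Put
$$\gamma=\min\Big(1,\max_{j\ge J}g_j\Big)\ge q_J,$$
and let $j\ge J$ be the largest index with $g_j\ge\gamma$. By (7.4),
$$\Theta_j(n)\le4\sum_{i>j}w_ig_i\le4\gamma\sum_{i>J}w_i.$$
Since $q_j\le q_J\le\gamma$, inequality (7.5) gives $\sum_{i\le n}\zeta_{j,i}\le\gamma/1024$.

If $\Psi_{h_j}(\hat X_i)\le1/8$ for all $i<n$, then summing the inequalities of Proposition 1 yields
$$\Psi_{h_j}(\hat X_n)\ge\frac{g_j}{512}-\frac\gamma{1024}\ge\frac\gamma{1024}.$$
If instead $\Psi_{h_j}(\hat X_i)>1/8$ for some $i<n$, then summing from that index yields $\Psi_{h_j}(\hat X_n)\ge1/8-\gamma/1024\ge\gamma/1024$. In both cases (6.4) gives
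$$|\hat X_n|^2\ge q_J/1536.$$
The index $J$ does not depend on $n$, and the proof is complete. □

## 8. Appendix

*Proof of Observation 1.* Put $t_0=-1$. The event $\{t_n=t\}$ is the intersection of $\{t_{n-1}<t\le t_n\}\in\mathcal F_t$ with $\{f(X_t+\xi_t)\le f(X_t)+Z_t\}$. On it, the generators of $\mathcal G_n$ coincide with $\mathcal F_t$-measurable variables, and $\hat X_{n-1}=X_t$. Since $\xi_t$ is independent of $\mathcal F_t$, integration over $\xi_t$ gives
$$E[U\phi(\hat X_n);\,t_n=t]=E\Big[U\int\phi\,d\mu_{\hat X_{n-1},u_n};\,t_n=t\Big]$$
for bounded $\mathcal G_n$-measurable $U$ and bounded Borel $\phi$. It remains to sum over $t$. □

*Proof of Observation 2.* Statement (1) follows from $f\ge0$ and the identity $f(\hat X_n)=f(\hat X_{n-1})+Z_{t_n}-o_n$.

For (2), fix $\delta>0$. The function $x\mapsto P(f(x+\xi)<\delta)$ is lower semicontinuous, and it is positive because $\xi$ has full support. If $(X_t)$ has a convergent subsequence, then $\sum_tP(f(X_t+\xi_t)<\delta\mid\mathcal F_t)=\infty$. By the conditional Borel–Cantelli lemma, $f(X_t+\xi_t)<\delta$ infinitely often. At each such time $f(X_{t+1})<\delta$, whether or not the proposal is accepted. Hence the limit of $f(X_t)$ is $0$. □
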